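# Optimal Private Distribution Testing with Many Unverified Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aliakbarpour, Burudgunte, Canonne, and Rubinfeld (2025) showed that a public but untrusted prediction of the data distribution can lower the cost of differentially private testing. We consider an analyst who holds $k$ predictions, of which only one, she does not know which, is claimed to be accurate.

We determine the sample complexity of private *identity* and *closeness* testing in this setting, up to constant factors. For closeness testing at distance $\varepsilon$ over a domain of size $n$, the price of not knowing the right prediction is an additive term $\sqrt n\,d^{1/4}/\varepsilon$, where $d\log(en/d)=\log k$, capped at the cost of ignoring the predictions. This term does not involve the privacy parameter. Thus polynomially many predictions cost no more than one, and a tester can benefit from a prediction that it has too few samples to select privately. The same bound is tight when the advice is an arbitrary model of pseudo-dimension $d$.

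## 1 Introduction

Differential privacy makes statistical inference more expensive, and public information is a natural way to offset the expense. Such information is seldom reliable. Building on [AIRS24], Aliakbarpour, Burudgunte, Canonne, and Rubinfeld [ABCR25] gave a framework for using it safely in hypothesis testing. The tester receives a public prediction $\hat p$ of the sensitive distribution $p$, together with a claimed accuracy $\alpha$. It may abstain if the claim is false, but any verdict it gives must be correct with high probability.

This framework assumes that the analyst has already settled on one prediction. Often she has many: one for each earlier year, each comparable site, or each parameter setting of a generative model. The only evidence about which of them fits is the sensitive sample itself, and selecting one privately can take more samples than testing without any advice. This leads to our question.

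> *How many sensitive samples does a tester need if one of many predictions is accurate, but it is not told which? Must it pay for finding that prediction privately?*

We answer the first question up to constant factors. The answer to the second is no.

### 1.1 Related work

Without advice or privacy, identity testing takes $\Theta(\sqrt n/\varepsilon^2)$ samples, and closeness testing takes $\Theta(\sqrt n/\varepsilon^2+n^{2/3}/\varepsilon^{4/3})$; see [Pan08, BFRSW13, CDVV14, DK16]. Under $\xi$-differential privacy, these become $\Theta(\mathsf{Id}(\varepsilon))$ and $\Theta(\mathsf{Id}(\varepsilon)+n^{2/3}/\varepsilon^{4/3})$ [ASZ18, Zha21], where
$$\mathsf{Id}(\varepsilon):=\frac{\sqrt n}{\varepsilon^2}+\frac{\sqrt n}{\varepsilon\sqrt\xi}+\frac{n^{1/3}}{\varepsilon^{4/3}\xi^{2/3}}+\frac1{\varepsilon\xi}.$$

Augmented testing was introduced in [AIRS24] and extended to independence testing in [AAS26]. The work closest to ours is [ABCR25], which treats one prediction under privacy. It settles identity testing, and uses the private flattening of [ADKR19] to test closeness with $\tilde O(\mathsf{Id}(\varepsilon)+n^{2/3}\alpha^{1/3}/\varepsilon^{4/3})$ samples.

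Lists of predictions have been studied for matching and scheduling problems [DILMV22]. In statistics, Kania et al. [KCKWB26] test whether a Gaussian mean is zero, given several predictions of unknown accuracy. Their problem has one sample and no privacy constraint.

There are two generic ways to reduce many predictions to one.

- One can run a test for each prediction with error probability $1/k$. At that confidence, even uniformity testing takes $\Omega(\sqrt{n\log k}/\varepsilon^2)$ samples [DGPP18].
- One can select first. Private hypothesis selection [BKSW19] finds a $(3\alpha+\gamma)$-accurate prediction from $O(\log k/\gamma^2+\log k/(\gamma\xi))$ samples. Optimizing over $\gamma$ adds the following to the bound of [ABCR25]:
$$\frac{n^{4/7}(\log k)^{1/7}}{\varepsilon^{8/7}}+\frac{\sqrt n}{\varepsilon}\Big(\frac{\log k}{\xi}\Big)^{1/4}.\tag{1}$$

Our closeness tester is a kind of permutation test. Private permutation tests were developed in [KS23]. Kim [Kim26] uses one to adapt to unknown smoothness, and finds that adaptation affects only the non-private term of the rate. The idea of choosing a statistic from the pooled sample, and calibrating a soft maximum of statistics by permutation, appears in [BSG23].

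### 1.2 Our results

We begin with identity testing against a known distribution $q$, which is the easier of the two problems.

**Theorem 1** (Informal version of Theorems 5 and 6). *Suppose that each of $k$ predictions is at distance at least $\eta$ from $q$, and that $\Delta:=\eta-\alpha>0$. The sample complexity of private augmented identity testing is*
$$\Theta\left(\min\left\{\frac{\log 2k}{\Delta^2}+\frac1{\Delta\xi},\ \mathsf{Id}(\Delta),\ \mathsf{Id}(\varepsilon)\right\}\right).$$

When $\eta\le\alpha$, the complexity is $\Theta(\mathsf{Id}(\varepsilon))$ already for $k=1$ [ABCR25].

Our main result concerns closeness testing. Let $d(k)\in[0,n]$ be the solution of
$$d\log(en/d)=\min\{\log k,\,n\},$$
with $d(1)=0$. For $\log k\le n^{0.99}$, we have $d(k)=\Theta(\log k/\log n)$.

**Theorem 2** (Informal version of Theorems 11 and 17). *The sample complexity of private augmented closeness testing with $k$ predictions is $\Theta(\mathsf{Cl}(d(k)))$, where*
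$$\mathsf{Cl}(d):=\mathsf{Id}(\varepsilon)+\frac{n^{2/3}\alpha^{1/3}}{\varepsilon^{4/3}}+\min\left\{\frac{\sqrt n\,d^{1/4}}{\varepsilon},\ \frac{n^{2/3}}{\varepsilon^{4/3}}\right\}.$$
*If the advice is a possibly infinite set of distributions of pseudo-dimension at most $d$, the sample complexity is $\Theta(\mathsf{Cl}(d))$.*

Both theorems describe the worst case over advice of the given size, at constant error probability. Theorem 2 has three consequences.

First, a list of $\mathrm{poly}(n)$ predictions is as useful as its best member, up to a constant factor. The case $k=1$ is the bound of [ABCR25] without its logarithmic factors.

Second, very long lists remain useful. For constant $\varepsilon$ and $\xi$, and $\alpha=o(1)$, the complexity is $o(n^{2/3})$ exactly when $\log k=o(n^{2/3}\log n)$.

Third, no term contains both $k$ and $\xi$. For example, take $\varepsilon$ constant, $\alpha=0$, $\log k=\sqrt n$, and $\xi=n^{-1/4}$. Our tester uses $O(n^{5/8})$ samples. The bound (1) is of order $n^{11/16}$, which exceeds the $n^{2/3}$ needed without advice. Moreover, privately *naming* the correct member of a list of $k$ distinct predictions takes $s=\Omega(\log k/\xi)=\Omega(n^{3/4})$ samples: by group privacy, success probability $2/3$ forces $\frac23ke^{-\xi s}\le1$.

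### 1.3 Overview of our technical contributions

**Upper bounds.** For identity testing, it suffices to privatize the maximum of $k$ Scheffé statistics.

For closeness testing with $m\ll n$ samples, the evidence comes from *collisions*, meaning elements seen exactly twice. Score a collision $+1$ if both copies came from the same distribution, and $-1$ otherwise. In the hard cases, the expected total score is about $\mu=\varepsilon^2m^2/n$. Heavy elements add collisions that may be pure noise, and a prediction lets us discount them, as in flattening [DK16, AIRS24]. If collisions of total weight $B$ remain, the noise is about $\sqrt B$. We show that the choice among predictions adds only $O(d)$ to $B$. Setting $\mu\approx\sqrt d$ then gives the new term in Theorem 2.

Our tester never commits to a prediction. For each prediction, it adds the weighted collision score to a rescaled log-likelihood of the set of observed elements. It then takes the maximum over predictions. This has constant sensitivity, however long the list is. Three points need an argument.

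1. *The likelihood must keep the weight of the collisions small.* A prediction that misses an observed heavy element loses about $\log(n/m)$ in log-likelihood. Competitive predictions therefore miss only about $\log k/\log(n/m)$ observed heavy elements. They may miss more of the unobserved ones, so we compute the likelihood on the same sample that we test.
2. *The maximum is biased.* Its bias can be of order $B$, far above the signal. We subtract the same maximum computed with random collision signs. Under the null hypothesis, this cancels the bias exactly and leaves fluctuations of order $\sqrt B$.
3. *The subtraction must not cancel the signal.* We interpolate between random and true signs, and bound the derivative from below using the elements seen exactly once.

**Lower bounds.** For identity testing, we combine the three-distribution argument of [AIRS24, ABCR25] with a random subfamily of Paninski's distributions. For closeness testing, we use the standard construction with heavy and light elements. The list contains one prediction for each placement of about $d$ heavy elements.

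## 2 Preliminaries and Problem Setup

All distributions are over $[n]$, and $U_n$ is the uniform distribution. Logarithms are natural, and $\mathrm{d_{TV}}(p,q)=\frac12\|p-q\|_1$. We take $\varepsilon,\xi\in(0,1]$ and $\alpha\in[0,1]$. For a vector $z$, we write $|z|$ for its coordinatewise absolute value, and $z^{i\to a}$ for $z$ with coordinate $i$ set to $a$.

**Problem setup.** In identity testing, $q$ is known and the tester gets $s$ samples from $p$. In closeness testing, it gets $s$ samples from each of $p$ and $q$. The advice is a public nonempty set $\mathcal M$ of distributions, called a *model*, or a *list* when it is finite. It is *$\alpha$-accurate* if $\mathrm{d_{TV}}(p,\hat p)\le\alpha$ for some $\hat p\in\mathcal M$.

**Definition 1** (Private augmented tester). A private augmented tester with advice $\mathcal M$ is a $\xi$-differentially private algorithm with outputs in $\{\mathsf{accept},\mathsf{reject},\bot\}$ such that:

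- if $p=q$, it outputs $\mathsf{reject}$ with probability at most $0.1$;
- if $\mathrm{d_{TV}}(p,q)>\varepsilon$, it outputs $\mathsf{accept}$ with probability at most $0.1$;
- if $\mathcal M$ is $\alpha$-accurate, it outputs $\bot$ with probability at most $0.1$.

For $|\mathcal M|=1$, this is the definition of [ABCR25]. The first two conditions must hold however poor the advice is.

The *pseudo-dimension* of a class $\mathcal F$ of real functions on $[n]$ is the largest $r$ for which there are points $i_1,\dots,i_r$ and thresholds $t_1,\dots,t_r$ such that $(\mathbf 1[f(i_j)>t_j])_{j\le r}$ takes all $2^r$ values as $f$ ranges over $\mathcal F$. For a model, the functions are the probability mass functions.

**Differential privacy.** An algorithm is $\xi$-differentially private if replacing one sample, from either distribution, changes the probability of any set of outputs by a factor of at most $e^\xi$. A statistic has *sensitivity* $b$ if such a replacement changes it by at most $b$. Adding Laplace noise $\mathbf{Lap}(b/\xi)$ then makes it $\xi$-differentially private.

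**Known tools.** We use the following two results.

**Lemma 3** ([ASZ18]; [Zha21, Theorem 7]). *Without advice, there are $\xi$-differentially private testers with error probability at most $0.1$ for identity, using $O(\mathsf{Id}(\varepsilon))$ samples, and for closeness, using $O(\mathsf{Id}(\varepsilon)+n^{2/3}/\varepsilon^{4/3})$ samples.*

**Lemma 4** ([Hau95]). *Let $\mathcal F\subseteq[0,1]^n$ have pseudo-dimension at most $d$, and let $0<B\le n$. There is a subset of $\mathcal F$ of size at most $e(d+1)(2en/B)^d$ that contains a point within $\ell_1$ distance $B$ of every member of $\mathcal F$.*

We also use three standard inequalities; see [BLM13].

- *Efron–Stein.* If $Z$ has independent coordinates, then $\mathrm{Var}f(Z)\le\sum_i\mathbf E(f(Z)-f(Z^{i\to0}))^2$.
- *Poisson Poincaré.* If the $N_i\sim\mathbf{Poi}(\nu_i)$ are independent, then $\mathrm{Var}f(N)\le\sum_i\nu_i\mathbf E(f(N+e_i)-f(N))^2$.
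- *Chernoff.* A sum of independent $[0,b]$-valued variables whose mean is at most $\nu$ exceeds $x\ge\nu$ with probability at most $(e\nu/x)^{x/b}$.

**Organization of the paper.** Sections 3 and 4 prove the upper and lower bounds for identity testing. Sections 5 and 6 do the same for closeness testing.

## 3 Upper Bound for Private Identity Testing with Many Predictions

**Theorem 5.** *Let $|\mathcal M|\le k$, and suppose that $\mathrm{d_{TV}}(\hat p,q)\ge\eta>\alpha$ for all $\hat p\in\mathcal M$. Let $\Delta=\eta-\alpha$. There is a private augmented identity tester using $O(s^*)$ samples, where*
$$s^*:=\min\left\{\frac{\log 2k}{\Delta^2}+\frac1{\Delta\xi},\ \mathsf{Id}(\Delta),\ \mathsf{Id}(\varepsilon)\right\}.$$

*Proof.* We give one tester for each term. The choice among them uses only public parameters.

For the third term, use Lemma 3. For the second, run the tester of Lemma 3 at distance $\Delta/2$, and replace $\mathsf{accept}$ by $\bot$. This is correct because accurate advice implies $\mathrm{d_{TV}}(p,q)\ge\Delta$.

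For the first term, let $A_{\hat p}=\{i:\hat p_i>q_i\}$, and let $\bar p$ be the empirical distribution of $s$ samples. Compute
$$\tilde\sigma=\max_{\hat p\in\mathcal M}\big(\bar p(A_{\hat p})-q(A_{\hat p})\big)+\mathbf{Lap}\Big(\frac1{s\xi}\Big).$$
Output $\mathsf{reject}$ if $\tilde\sigma>\Delta/2$, and $\bot$ otherwise. The maximum has sensitivity $1/s$, so this is private.

Take $s$ to be a large constant multiple of the first term. By Hoeffding's inequality and a union bound, with probability at least $0.9$, the noise and all the errors $\bar p(A_{\hat p})-p(A_{\hat p})$ are at most $\Delta/5$ in absolute value. On this event, $p=q$ gives $\tilde\sigma\le2\Delta/5$. If instead some $\hat p$ is within $\alpha$ of $p$, then $p(A_{\hat p})-q(A_{\hat p})\ge\Delta$, and so $\tilde\sigma\ge3\Delta/5$. ∎

## 4 Lower Bound for Private Uniformity Testing with Many Predictions

In both lower bounds, we assume that $n$ is even. For odd $n$, leave one element unused.

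**Theorem 6.** *Let $q=U_n$, $\varepsilon<1/4$, and $0\le\alpha<\eta<1/2$. Suppose that $s$ samples suffice for private augmented identity testing with every list of at most $k$ predictions at distance $\eta$ from $q$. Then $s=\Omega(s^*)$.*

### 4.1 Construction of Hard Distributions

For $z\in\{\pm1\}^{n/2}$ and $\gamma\in(0,1/2)$, let $p_{z,\gamma}$ give the elements $2a-1$ and $2a$ the masses $(1+2\gamma z_a)/n$ and $(1-2\gamma z_a)/n$. Then $\mathrm{d_{TV}}(p_{z,\gamma},U_n)=\gamma$ and $\mathrm{d_{TV}}(p_{z,\eta},p_{z,\Delta})=\alpha$. Let $P_\gamma$ be the average of $p_{z,\gamma}^{\otimes s}$ over all $z$.

For two laws $P,Q$ on datasets, let $\mathrm{adv}(P,Q)$ be the supremum, over $\xi$-private algorithms, of the difference between the probabilities of an output under $P$ and under $Q$. It satisfies the triangle inequality and is at most $\mathrm{d_{TV}}(P,Q)$. Replacing one sample changes an output probability by at most $1-e^{-\xi}\le\xi$. Hence $\mathrm{adv}(P,Q)$ is also at most $\xi$ times the expected Hamming distance in any coupling of $P$ and $Q$.

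**Lemma 7** ([Pan08, ASZ18]). *There is an absolute constant $c\in(0,1/400]$ such that $s\le c\,\mathsf{Id}(\gamma)$ implies $\mathrm{adv}(U_n^{\otimes s},P_\gamma)\le0.1$.*

Indeed, [Pan08] shows that $\chi^2(P_\gamma\|U_n^{\otimes s})\le\exp(O(s^2\gamma^4/n))-1$. In addition, [ASZ18] gives couplings with expected Hamming distance $O(\min\{\gamma^2s^2/n,\ \gamma^2s^{3/2}/\sqrt n,\ \gamma s\})$. These four bounds correspond to the four terms of $\mathsf{Id}(\gamma)$.

We now replace the full mixture by $k$ of its components. This is a soft-covering argument in the sense of [HV93].

**Lemma 8.** *If $s\le cs^*$, there are $z_1,\dots,z_k$ such that $Q=\frac1k\sum_jp_{z_j,\Delta}^{\otimes s}$ satisfies $\mathrm{adv}(U_n^{\otimes s},Q)\le0.2$.*

*Proof.* If $s\le2c/(\Delta\xi)$, any choice works, because coupling the samples one at a time gives $\mathrm{adv}\le\xi s\Delta\le2c$.

Otherwise, $s\le2c\log(2k)/\Delta^2$. Draw the $z_j$ independently and uniformly. The likelihood ratio of $p_{z,\Delta}^{\otimes s}$ to $U_n^{\otimes s}$ has mean $1$ and second moment $(1+4\Delta^2)^s\le(2k)^{8c}$. By independence and Cauchy–Schwarz,
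$$\mathbf E\,\mathrm{d_{TV}}(Q,P_\Delta)\le\frac12\sqrt{\frac{(2k)^{8c}-1}{k}}\le2\sqrt c\le0.1,$$
where we used $(2k)^{8c}\le1+16ck$. Fix a choice that achieves this bound, and apply Lemma 7 with $\gamma=\Delta$. ∎

### 4.2 Proof of Theorem 6

Suppose that $s\le cs^*/4$, so that also $s\le c\,\mathsf{Id}(2\varepsilon)$. Take $\mathcal M=\{p_{z_j,\eta}:j\le k\}$, with the $z_j$ from Lemma 8.

The tester accepts with probability at most $0.1$ under $P_{2\varepsilon}$. It outputs $\bot$ with probability at most $0.1$ under $Q$, since $\mathcal M$ is $\alpha$-accurate for every component of $Q$. By Lemmas 7 and 8, under $U_n^{\otimes s}$ it accepts with probability at most $0.2$ and outputs $\bot$ with probability at most $0.3$. It therefore rejects $p=q$ with probability at least $0.5$, a contradiction. ∎

## 5 Upper Bound for Private Closeness Testing with Many Predictions

Throughout this section, either $|\mathcal M|\le k$ and $d=d(k)$, or $\mathcal M$ has pseudo-dimension at most $d$. Section 5.1 defines our statistics. Section 5.2 gives the algorithm and analyzes it using three lemmas, which are proved in Sections 5.3–5.5.

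### 5.1 Profiles and Test Statistics

**Parameters.** Let $C\ge3$ be a large absolute constant, to be fixed last. Set
$$m=C\left(\frac{\sqrt n\,d^{1/4}}\varepsilon+\frac{\sqrt n}{\varepsilon\sqrt\xi}+\frac{\sqrt n}{\varepsilon^2}+\frac{n^{2/3}\alpha^{1/3}}{\varepsilon^{4/3}}\right),\qquad\mu=\frac{\varepsilon^2m^2}n .$$
If $m\ge n^{2/3}/\varepsilon^{4/3}$, our algorithm will ignore the advice. We therefore assume the opposite, which is equivalent to $\mu^2<m$. Define
$$B=\max\Big\{5d,\ \frac1{\xi^2},\ \frac{4m^2}n,\ \alpha m\Big\},\qquad R=\frac nm,\qquad L=\frac mB,\qquad K=\sqrt{LR}.$$
The four terms of $m$ give $\mu^2\ge C^2\max\{d,\xi^{-2},m^2/n,\alpha m\}\ge C^2B/5$. It follows that
$$1\le B\le m,\qquad\mu\ge\tfrac C3\sqrt B,\qquad1\le L\le R/4,\qquad K\ge\max\{L,\sqrt R\}.\tag{2}$$
In particular, $R\ge4$ and $n/B=LR\le R^2/4$.

**Padding.** We replace each sample, independently with probability $1/2$, by a uniform element. We likewise replace each $\hat p\in\mathcal M$ by $(\hat p+U_n)/2$. For the rest of this section, $p$, $q$, and $\mathcal M$ denote the padded objects, so all masses are at least $1/(2n)$. The *far* case becomes $\|p-q\|_1>\varepsilon$. *Accurate* advice now means that $\|p-\hat p\|_1\le\alpha$ for some $\hat p\in\mathcal M$.

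**Profiles.** The *profile* of a padded distribution $\hat p$ is the vector $v$ with $v_i=1-e^{-2m\hat p_i}$. This is the probability of seeing $i$ among $\mathbf{Poi}(2m)$ samples from $\hat p$. Every profile satisfies
$$\frac1{2R}\le v_i\le1,\qquad\sum_iv_i\le2m.\tag{3}$$

**Lemma 9.** *There is a set $\mathcal P$ of profiles, depending only on public information, with $|\mathcal P|\le R^B$, such that the profile of every $\hat p\in\mathcal M$ is within $\ell_1$ distance $B$ of a member of $\mathcal P$.*

*Proof.* For a list, take all its profiles. The function $x\log(en/x)$ is increasing on $[0,n]$, and $d\le B/5<n$. Hence
$$\log k=d\log(en/d)\le\tfrac B5\log(5en/B)\le\tfrac B5\log R^3 .$$
For a model of pseudo-dimension at most $d$, padding and taking profiles apply one strictly increasing function to all masses. This preserves the pseudo-dimension. Lemma 4 gives a cover of size at most $e(d+1)(eR^2/2)^d\le(eR)^{2d}\le R^{4d}\le R^B$ when $d\ge1$. When $d=0$, the model has a single member. ∎

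**The sample.** Draw $\mathbf{Poi}(m)$ samples from each of $p$ and $q$, and let $X_i$ and $Y_i$ be the respective counts of element $i$. Put
$$N_i=X_i+Y_i,\qquad\lambda_i=m(p_i+q_i),\qquad r_i=\frac{p_i-q_i}{p_i+q_i},\qquad S=\{i:N_i\ge1\}.$$
The pairs $(X_i,Y_i)$ are independent, and $N_i\sim\mathbf{Poi}(\lambda_i)$, with $\lambda_i\ge1/R$ and $\sum_i\lambda_i=2m$. Given $N_i$, the count $X_i$ is binomial with success probability $(1+r_i)/2$.

Define the collision signs
$$Z_i=\begin{cases}+1&\text{if }(X_i,Y_i)\in\{(2,0),(0,2)\},\\-1&\text{if }(X_i,Y_i)=(1,1),\\0&\text{otherwise.}\end{cases}$$
Given $N_i=2$, the sign $Z_i$ has mean $r_i^2$. Let $Z'_i=\sigma_i|Z_i|$, where $\sigma_1,\dots,\sigma_n$ are fresh uniform signs.

**The statistics.** Each profile $v$ has a weight vector $w^v\in[0,1]^n$ and a score $\ell_v$:
$$w^v_i=\frac1{1+Kv_i},\qquad\ell_v=\frac{32}{\log R}\Big(\sum_{i\in S}\log v_i-\sum_{i=1}^nv_i\Big).$$
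For $v\in\mathcal P$, let $\rho_v=\max_{v'\in\mathcal P}\ell_{v'}-\ell_v\ge0$. These penalties depend on the sample only through $S$. Let
$$F(z)=\max_{v\in\mathcal P}\big(\langle w^v,z\rangle-\rho_v\big).$$
Our three statistics are
$$T=F(Z)-F(Z'),\qquad W=F(2|Z|),\qquad H=\sum_{i\in S}\frac{(X_i-Y_i)^2-N_i}{N_i}.$$
The main one is $T$. The statistic $W$ checks whether the advice discounts enough collisions for $T$ to be reliable. The statistic $H$, from [CDVV14], detects the alternatives for which
$$\Gamma:=\sum_ir_i^2\min\{\lambda_i,\lambda_i^2\}$$
is so large that no advice is needed.

**Lemma 10.** *For fixed $\sigma$, each of $T$, $W$, and $H$ has sensitivity at most $200$. Moreover, $\mathrm{Var}\,H\le18m$ and $\mathbf EH\ge\Gamma/e$, and $\mathbf EH=0$ if $p=q$.*

*Proof.* Consider adding one sample. By (3), every $\ell_v$ decreases by an amount between $0$ and $32\log(2R)/\log R\le48$. So every $\rho_v$ changes by at most $48$. Each of $Z$, $Z'$, and $|Z|$ changes in at most one coordinate, by at most $1$. Thus $W$ changes by at most $50$, and $T$ by at most $98$.

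A summand of $H$ is zero when $N_i\le1$, and both partial derivatives of $(x-y)^2/(x+y)$ lie in $[-3,1]$. So $H$ changes by at most $3$. A replacement is a removal followed by an addition, which proves the sensitivity bounds. The Poisson Poincaré inequality gives $\mathrm{Var}\,H\le9\cdot2m$.

Finally, $\mathbf E[(X_i-Y_i)^2-N_i\mid N_i]=N_i(N_i-1)r_i^2$. Hence $\mathbf EH=\sum_ir_i^2(\lambda_i-1+e^{-\lambda_i})$, and $\lambda-1+e^{-\lambda}\ge\min\{\lambda,\lambda^2\}/e$. ∎

### 5.2 The Algorithm

Fix the absolute constants
$$\delta=10^{-5},\quad c_0=600\log\tfrac1\delta,\quad c_1=c_0+\sqrt{18/\delta},\quad c_2=c_0+216/\delta,\quad c_3=c_0+\sqrt{48c_2/\delta}.$$

> **Algorithm 1: Core-Test$(p,q)$**
> 1. Draw fresh samples, and compute $H$, $W$, and $T$.
> 2. Add independent $\mathbf{Lap}(600/\xi)$ noise to each, obtaining $\tilde H$, $\tilde W$, and $\tilde T$.
> 3. If $\tilde H>c_1\sqrt m$, return $\mathsf{reject}$.
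> 4. If $\tilde W>c_2B$, return $\bot$.
> 5. If $\tilde T>c_3\sqrt B$, return $\mathsf{reject}$. Otherwise, return $\mathsf{accept}$.

The advice describes only $p$. Algorithm 1 may therefore abstain despite accurate advice, if $q$ has unpredicted heavy elements. The final algorithm detects this by testing $p$ against itself.

> **Algorithm 2: Private-Closeness-Tester-with-Many-Predictions**
> 1. If $m\ge n^{2/3}/\varepsilon^{4/3}$, run the closeness tester of Lemma 3 on the unpadded samples, and return its answer.
> 2. Run Core-Test$(p,q)$. If its answer is not $\bot$, return that answer.
> 3. Run Core-Test$(p,p)$ twenty times. If no run outputs $\bot$, return $\mathsf{reject}$. Otherwise, return $\bot$.

To obtain a fixed sample size, we draw all $42$ Poisson sample sizes for steps 2 and 3 in advance, and return $\bot$ if their sum exceeds $4200m$.

**Theorem 11.** *Algorithm 2 is a private augmented closeness tester using $O(\mathsf{Cl}(d))$ samples. For a list of $k$ predictions, steps 2 and 3 take $O(kn)$ real arithmetic operations, including logarithms and exponentials.*

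For the analysis, let $t=2c_2B$. Let $\mathcal J=\{v\in\mathcal P:\rho_v\le2t\}$, which is nonempty and determined by $S$. Let $F_{\mathcal J}$ be defined like $F$, with the maximum restricted to $\mathcal J$, and put
$$\Lambda=\mathbf E\big[F_{\mathcal J}(Z)-F_{\mathcal J}(Z')\,\big|\,S\big].$$
If $p=q$, then $Z$ and $Z'$ have the same law given $S$, so $\Lambda=0$.

**Lemma 12** (Validation). *We always have $W\ge0$. If $p=q$ and the advice is accurate, then $\mathbf EW\le216B$.*

**Lemma 13** (Fluctuations). *For all $p$ and $q$, and all $a>0$,*
$$\Pr\big[W\le t\text{ and }|T-\Lambda|>a\sqrt t\big]\le\frac3t+\frac{24}{a^2}.$$

**Lemma 14** (Signal). *Suppose that $C$ is a sufficiently large absolute constant. If $\|p-q\|_1>\varepsilon$ and $\Gamma\le6c_1\sqrt m$, then $\Lambda\ge\delta\mu/4800$ with probability at least $1-8\delta$.*

Lemmas 13 and 14 do not assume that the advice is accurate. Together, the three lemmas give the guarantee of Algorithm 1.

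**Lemma 15.** *For a sufficiently large $C$, each of the following has probability at most $10^{-3}$:*

*(a) Algorithm 1 rejects, when $p=q$;*

*(b) it accepts, when $\|p-q\|_1>\varepsilon$;*

*(c) it outputs $\bot$, when $p=q$ and the advice is accurate.*

*Proof.* Except with probability $3\delta$, all three noises have absolute value at most $c_0/\xi\le c_0\sqrt B$. By (2), $\sqrt B\le\min\{B,\sqrt m\}$. Apply Chebyshev's inequality to $H$, and Lemma 13 with $a=\sqrt{24/\delta}$, noting that $3/t\le\delta$. Except with total probability $6\delta$, we obtain:

- $|\tilde H-\mathbf EH|\le c_1\sqrt m$ and $|\tilde W-W|\le c_0B$;
- if step 5 is reached, then $W\le t$ and $|\tilde T-\Lambda|\le c_3\sqrt B$.

We work on this event.

For (a), we have $\mathbf EH=\Lambda=0$, so neither step 3 nor step 5 rejects.

For (c), Lemma 12 and Markov's inequality give $W\le216B/\delta$, except with probability $\delta$. Then $\tilde W\le c_2B$.

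For (b), if $\Gamma>6c_1\sqrt m$, then $\mathbf EH>2c_1\sqrt m$, and step 3 rejects. Otherwise, Lemma 14 and (2) give $\Lambda\ge\delta C\sqrt B/14400$, except with probability $8\delta$. For large $C$, this exceeds $2c_3\sqrt B$, so step 5 rejects if it is reached.

In each case, the failure probability is at most $14\delta<10^{-3}$. ∎

*Proof of Theorem 11.* If the algorithm stops at step 1, Lemma 3 gives privacy and correctness. Suppose that it does not.

**Privacy.** Fix the sample sizes, the padding randomness, and the signs $\sigma$, none of which depend on the data. By Lemma 10, each run of Algorithm 1 is a function of three $(\xi/3)$-private statistics. Each sample is assigned in advance to at most one run, and the output is a function of the answers of the runs.

**Correctness.** By Markov's inequality, the sample budget is exceeded with probability at most $0.01$. We analyze the algorithm without the budget, and add $0.01$ to each error probability.

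In the far case, only step 2 can accept, and it does so with probability at most $10^{-3}$.

If the advice is accurate, Lemma 15(c) applies to each run in step 3, whatever $q$ is. So the output is $\bot$ with probability at most $0.02$.

If $p=q$, the $21$ runs are independent and identically distributed. Let $\pi$ be the probability that one run outputs $\bot$. The algorithm rejects with probability at most $10^{-3}+\pi(1-\pi)^{20}\le10^{-3}+1/21$.

**Sample complexity.** Whichever branch is taken, the algorithm uses
$$O\big(\mathsf{Id}(\varepsilon)+\min\{m,\ n^{2/3}/\varepsilon^{4/3}\}\big)=O(\mathsf{Cl}(d))$$
samples. For a list, evaluating $F$ takes $O(kn)$ operations, and $m\le n$ in steps 2 and 3. ∎

### 5.3 Validating the Advice

The proof adapts the classical argument that bounds the square root of a likelihood ratio by Hellinger distance; see, for example, [BC91]. Here the Hellinger gain must also pay for the collisions that a profile fails to discount.

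*Proof of Lemma 12.* Some profile has $\rho_v=0$, so $W\ge0$.

Now suppose that $p=q$ and the advice is accurate. Let $u$ be the profile of $p$, so that $u_i=1-e^{-\lambda_i}=\Pr[i\in S]$. The map $x\mapsto1-e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. By Lemma 9, some $v^*\in\mathcal P$ therefore has $\|u-v^*\|_1\le2\alpha m+B\le3B$. Since $\lambda e^{-\lambda/2}\le1-e^{-\lambda}$, we also have
$$\mathbf E|Z_i|=\Pr[N_i=2]\le u_i^2/2.\tag{4}$$

Let $A_v=\{i:v_i<u_i/4\}$. Outside $A_v$, we have $w^v_i\le4w^u_i$. Since $\rho_v\ge\ell_{v^*}-\ell_v$,
$$W\le8\langle w^u,|Z|\rangle+(\ell_u-\ell_{v^*})+\max_{v\in\mathcal P}Q_v,\qquad Q_v:=\ell_v-\ell_u+2\sum_{i\in A_v}w_i^v|Z_i|.$$
We bound the expectations of the three terms.

*First term.* By (2), (3), and (4), its expectation is at most $4\sum_iu_i/K\le8m/L=8B$.

*Second term.* For $x,y>0$, we have $x\log(x/y)-x+y\le(x-y)\log(x/y)$. Using (3),
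$$\mathbf E[\ell_u-\ell_{v^*}]=\frac{32}{\log R}\sum_i\Big(u_i\log\frac{u_i}{v^*_i}-u_i+v_i^*\Big)\le\frac{32\log2R}{\log R}\,\|u-v^*\|_1\le144B.$$

*Third term.* Let $\beta=(\log R)/64$. We first claim that, for all $v$ and $i$,
$$\sqrt{v_i}\,\big(e^{2\beta w^v_i}-1\big)\le\tfrac14.\tag{5}$$
If $v_i\le R^{-1/4}$, put $y=R^{1/32}\ge1$. The left side is then at most $(y-1)/y^4\le(y-1)/y^2\le1/4$. If $v_i>R^{-1/4}$, then $w_i^v\le R^{-1/4}$, because $K\ge\sqrt R$. So $2\beta w^v_i\le(\log R)/(32R^{1/4})\le1/8$, and $e^{1/8}-1<1/4$. This proves (5).

By independence, $\mathbf Ee^{\beta Q_v}$ is a product over $i$. Its $i$-th factor is
$$e^{(u_i-v_i)/2}\Big(1-u_i+\sqrt{u_iv_i}+\mathbf 1[i\in A_v]\Pr[N_i=2]\sqrt{v_i/u_i}\,\big(e^{2\beta w_i^v}-1\big)\Big).$$
By (4), (5), $u_i\le1$, and $1+x\le e^x$, this factor is at most
$$\exp\Big(-\tfrac12\big(\sqrt{u_i}-\sqrt{v_i}\big)^2+\mathbf 1[i\in A_v]\,\frac{u_i}8\Big).$$
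For $i\in A_v$, we have $(\sqrt{u_i}-\sqrt{v_i})^2\ge u_i/4$. So every factor is at most $1$. Jensen's inequality and Lemma 9 now give
$$\mathbf E\max_vQ_v\le\frac1\beta\log\sum_{v\in\mathcal P}\mathbf Ee^{\beta Q_v}\le\frac{B\log R}\beta=64B.$$

The three bounds sum to $216B$. ∎

### 5.4 Fluctuations of the Maximum

The following bound does not depend on the number of terms in the maximum. It is a variant of the usual Efron–Stein bound for suprema.

**Lemma 16.** *Let $f(z)=\max_j(\langle w^j,z\rangle-\rho_j)$ be a finite maximum, with fixed $w^j\in[0,1]^n$ and $\rho_j\in\mathbb R$. Let $\zeta\in\{-1,0,1\}^n$ have independent coordinates, with $\Pr[\zeta_i=-1]\le\Pr[\zeta_i=1]$ for all $i$. Then*
$$\mathrm{Var}f(\zeta)\le2\,\mathbf E\max_j\langle w^j,|\zeta|\rangle.$$

*Proof.* Let $D_i=f(\zeta^{i\to1})-f(\zeta^{i\to0})$. It lies in $[0,1]$ and is independent of $\zeta_i$. Since $f$ is convex and nondecreasing,
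$$0\le f(\zeta^{i\to0})-f(\zeta^{i\to-1})\le D_i .$$
By Efron–Stein,
$$\mathrm{Var}f(\zeta)\le\sum_i\Pr[\zeta_i\ne0]\,\mathbf ED_i\le2\,\mathbf E\sum_i\mathbf 1[\zeta_i=1]D_i.$$
If $j$ attains the maximum at $\zeta$, then $D_i\le w^j_i$ for every $i$ with $\zeta_i=1$. The last sum is therefore at most $\langle w^j,|\zeta|\rangle$. ∎

*Proof of Lemma 13.* Let $V=\max_{v\in\mathcal J}\langle w^v,|Z|\rangle$. We first show that
$$W\le t\quad\Longrightarrow\quad V\le3t/2\ \text{ and }\ T=F_{\mathcal J}(Z)-F_{\mathcal J}(Z').\tag{6}$$
If $W\le t$, then $\langle w^v,|Z|\rangle\le(t+\rho_v)/2$ for every $v\in\mathcal P$. This gives the bound on $V$. Now take any $z$ with $|z|=|Z|$. In the maximum defining $F(z)$, a profile with $\rho_v=0$ has value at least $-t/2$. A profile outside $\mathcal J$ has value at most $(t-\rho_v)/2<-t/2$. So $F(z)=F_{\mathcal J}(z)$, which proves (6).

Condition on $S$. This fixes $\mathcal J$ and the penalties. Each of $Z$, $Z'$, and $|Z|$ then satisfies the hypothesis of Lemma 16; for $Z$, this is because $r_i^2\ge0$. Let $\bar V=\mathbf E[V\mid S]$. By that lemma, each of $F_{\mathcal J}(Z)$, $F_{\mathcal J}(Z')$, and $V$ has conditional variance at most $2\bar V$.

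If $\bar V>3t$, then (6) and Chebyshev's inequality give
$$\Pr[W\le t\mid S]\le\Pr[V\le\bar V/2\mid S]\le8/\bar V\le3/t.$$
If $\bar V\le3t$, then $F_{\mathcal J}(Z)-F_{\mathcal J}(Z')$ has conditional mean $\Lambda$ and conditional variance at most $8\bar V\le24t$. By (6) and Chebyshev's inequality, the event in the lemma has conditional probability at most $24/a^2$. Averaging over $S$ completes the proof. ∎

### 5.5 Preserving the Signal

*Proof of Lemma 14.* Consider the light elements seen exactly once, and the least signal that any profile retains on them:
$$S_1=\{i:\lambda_i\le1,\ N_i=1\},\qquad G=\min_{v\in\mathcal P}\sum_{i\in S_1}\lambda_ir_i^2w_i^v .$$

**Step 1: $\Lambda\ge\frac18\mathbf E[G\mid S]$.** Condition on $S$. For $i\in S$, let
$$b_i=\Pr[N_i=2\mid N_i\ge1]=\frac{\lambda_i^2}{2(e^{\lambda_i}-1)}.$$
If $\lambda_i\le1$, then $b_i\ge\lambda_i/4$.

For $\tau\in[0,1]$, define $\zeta=\zeta(\tau)$ as follows. If $N_i\neq2$, let $\zeta_i=0$. If $N_i=2$, let $\zeta_i$ be an independent sign with mean $\tau r_i^2$. Given $S$, the coordinates are independent, and $\Pr[\zeta_i=\pm1\mid S]=b_i(1\pm\tau r_i^2)/2$ for $i\in S$.

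Let $\phi(\tau)=\mathbf E[F_{\mathcal J}(\zeta(\tau))\mid S]$. Then $\Lambda=\phi(1)-\phi(0)$, and the product rule gives
$$\phi'(\tau)=\mathbf E\Big[\sum_{i\in S}\frac{b_ir_i^2}2\Big(F_{\mathcal J}(\zeta^{i\to1})-F_{\mathcal J}(\zeta^{i\to-1})\Big)\,\Big|\,S\Big].$$
Every summand is nonnegative. Let $v$ attain the maximum in $F_{\mathcal J}(\zeta)$. For $i\in S_1$, we have $\zeta_i=0$, and hence
$$F_{\mathcal J}(\zeta^{i\to1})\ge F_{\mathcal J}(\zeta)+w_i^v,\qquad F_{\mathcal J}(\zeta^{i\to-1})\le F_{\mathcal J}(\zeta).$$
The same $v$ serves for all $i\in S_1$. So the sum is at least $\frac18\sum_{i\in S_1}\lambda_ir_i^2w_i^v\ge G/8$. Integrating over $\tau$ proves the claim.

**Step 2: $G\ge\delta\mu/300$ with probability at least $1-4\delta$.** We have $\sum_i\lambda_i|r_i|=m\|p-q\|_1>\varepsilon m$. From (2) and $B\ge4m/R$, we get $\varepsilon^2m=\mu R\ge C\sqrt m$. Thus $\Gamma\le\varepsilon^2m/8$ for large $C$. By Cauchy–Schwarz, $\sum_{\lambda_i>1}\lambda_i|r_i|\le\sqrt{2m\Gamma}\le\varepsilon m/2$. Therefore
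$$\sum_{\lambda_i\le1}\lambda_i|r_i|\ge\varepsilon m/2.\tag{7}$$

For $\lambda_i\le1$, we have $\lambda_i/e\le\Pr[i\in S_1]\le\lambda_i$. We claim that each of the following statements fails with probability at most $\delta$:

(i) $\sum_{i\in S_1}|r_i|\ge\varepsilon m/12$;

(ii) $\sum_{i\in S_1}\lambda_ir_i^2\le6c_1\sqrt m/\delta$;

(iii) $\sum_{i\in S_1}1/\lambda_i\le n/\delta$;

(iv) $\sum_{i\in S_1}\min\{Kv_i,\sqrt L\}/\lambda_i\le n/\delta$ for all $v\in\mathcal P$.

By (7), the sum in (i) has mean at least $\varepsilon m/6$, and its variance is at most its mean. So (i) fails with probability at most $24/(\varepsilon m)\le24/C\le\delta$. The sums in (ii) and (iii) have means at most $\Gamma$ and $n$, and Markov's inequality applies.

For (iv), fix $v$. The sum has independent terms in $[0,R\sqrt L]$. By (3), its mean is at most $2Km=2n\sqrt{L/R}$. Since $n/(R\sqrt L)=B\sqrt L$, the Chernoff bound shows that it exceeds $n/\delta$ with probability at most
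$$\Big(2e\delta\sqrt{L/R}\Big)^{B\sqrt L/\delta}\le\exp\Big(-\frac B\delta\sqrt L\Big(1+\tfrac12\log\tfrac RL\Big)\Big)\le R^{-B/(2\delta)}.$$
The last step uses $1\le L\le R$ and $\sqrt L\ge\frac12\log L$. A union bound over at most $R^B$ profiles gives failure probability at most $4^{1-1/(2\delta)}\le\delta$.

Assume (i)–(iv), and fix $v\in\mathcal P$. Put $\omega_i=w^v_i+1/\sqrt L$, so that $1/\omega_i\le1+\min\{Kv_i,\sqrt L\}$. By Cauchy–Schwarz and (i), (iii), and (iv),
$$\sum_{i\in S_1}\lambda_ir_i^2\omega_i\ \ge\ \frac{\big(\sum_{i\in S_1}|r_i|\big)^2}{\sum_{i\in S_1}1/(\lambda_i\omega_i)}\ \ge\ \frac{(\varepsilon m/12)^2}{2n/\delta}\ =\ \frac{\delta\mu}{288}.$$
By (ii) and (2), replacing $\omega_i$ by $w_i^v$ lowers the left side by at most $6c_1\sqrt B/\delta\le18c_1\mu/(C\delta)$. For large $C$, this leaves $G\ge\delta\mu/300$.

**Step 3: conclusion.** Apply Markov's inequality to $\Pr[G<\delta\mu/300\mid S]$. By Step 2, this conditional probability is at most $1/2$, except with probability $8\delta$ over $S$. For such $S$, we have $\mathbf E[G\mid S]\ge\delta\mu/600$, because $G\ge0$. Step 1 then gives $\Lambda\ge\delta\mu/4800$. ∎

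## 6 Lower Bound for Private Closeness Testing with Many Predictions

We hide the difference between $p$ and $q$ behind heavy elements, following [BFRSW13, CDVV14, AIRS24]. We use unnormalized intensities with independent coordinates, as in [DK16].

**Theorem 17.** *Let $\varepsilon\le1/40$. Suppose that $s$ samples suffice for private augmented closeness testing with every list of at most $k$ predictions, and let $d=d(k)$. Then $s=\Omega(\mathsf{Cl}(d))$. The same bound holds for any integer $0\le d\le n$ if $s$ samples suffice for every model of pseudo-dimension at most $d$.*

*Proof.* First take $\mathcal M=\{U_n\}$ and $q=U_n$. The tester accepts $p=U_n$ with probability at least $0.8$, and accepts each $p_{z,2\varepsilon}$ with probability at most $0.1$. By Lemma 7, $s=\Omega(\mathsf{Id}(\varepsilon))$. This is the reduction of [ABCR25]. The rest of the proof does not use privacy.

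In this proof, let $m=2000s$ and $\theta=m/n$. If $\theta>1/4$, then
$$s=s^{1/3}s^{2/3}=\Omega\big(n^{1/3}(\sqrt n/\varepsilon^2)^{2/3}\big)=\Omega(n^{2/3}/\varepsilon^{4/3}),$$
and we are done. So assume that $\theta\le1/4$, which implies $n\ge8000$.

**The advice.** For $A\subseteq[n]$, let $x^A$ equal $1$ on $A$ and $\theta$ elsewhere. Let $p^A=x^A/\|x^A\|_1$. Put $g=\lfloor d/5\rfloor$ and
$$\mathcal M=\{p^A:|A|\le g\}.$$
If $g=0$, this is a single prediction. Otherwise, $|\mathcal M|\le(en/g)^g$, which is at most $k$ when $d=d(k)$.

For the pseudo-dimension, fix $5g$ points and thresholds. The pattern of $p^A$ is determined by $|A|$ and by the set of these points that lie in $A$. So there are at most $(g+1)(5e)^g\le(10e)^g<2^{5g}$ patterns, and the pseudo-dimension is at most $d$. Thus $\mathcal M$ is admissible in both cases.

This advice is $\alpha$-accurate for $p^A$ whenever $|A|\le g+\alpha m$. Indeed, choose $A'\subseteq A$ of size $\min\{g,|A|\}$. Since $x^{A'}\le x^A$ coordinatewise and $\|x^A\|_1\ge m$,
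$$\mathrm{d_{TV}}(p^A,p^{A'})\le\frac{\|x^A-x^{A'}\|_1}{\|x^A\|_1}\le\alpha .$$

**The two cases.** Let $h=\min\{g+\alpha m,\,m\}/100$ and $\gamma=20\varepsilon\le1/2$. If $h=0$, then $\alpha=0$ and $d<5$, so the bound $\Omega(\mathsf{Id}(\varepsilon))$ already suffices. Assume that $h>0$.

Include each element in $A$ independently with probability $h/n$, and set $x=x^A$. In the *null case*, let $y=x$. In the *alternative case*, let $y_i=1$ on $A$, and $y_i=\theta(1+\gamma\sigma_i)$ elsewhere, for independent uniform signs $\sigma_i$. Let $p=x/\|x\|_1$ and $q=y/\|y\|_1$.

With probability at least $0.99$, we have $|A|\le100h$. Then the advice is $\alpha$-accurate and $\|x\|_1\le2m$, so that $p_i\ge1/(2n)$ for all $i$.

In the alternative case, Chebyshev's inequality shows that, with probability at least $0.99$, each sign occurs at least $n/4$ times outside $A$. Let $\kappa=\|x\|_1/\|y\|_1$. When both events hold, a pair of elements outside $A$ with opposite signs contributes at least
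$$\frac{|\kappa(1+\gamma)-1|+|\kappa(1-\gamma)-1|}{2n}\ \ge\ \frac{\max\{2\kappa\gamma,\,2|\kappa-1|\}}{2n}\ \ge\ \frac\gamma{2n}$$
to $\|p-q\|_1$. So $\mathrm{d_{TV}}(p,q)\ge\gamma/16>\varepsilon$ with probability at least $0.98$.

Now observe independent counts $X_i\sim\mathbf{Poi}(x_i)$ and $Y_i\sim\mathbf{Poi}(y_i)$. Each total has mean at least $1000s$, so both totals are at least $s$ with probability at least $0.99$. If they are, order each multiset at random and give its first $s$ elements to the tester. These are i.i.d. samples from $p$ and $q$. Otherwise, reject.

This procedure accepts with probability at least $0.78$ in the null case, and at most $0.12$ in the alternative case. The two laws of $(X,Y)$ are therefore at total variation distance at least $1/2$.

**Indistinguishability.** After averaging over $A$ and $\sigma$, the pairs $(X_i,Y_i)$ are i.i.d. Let $P_0$ and $P_1$ be the laws of one pair in the two cases. Writing $\pi_\nu$ for the mass function of $\mathbf{Poi}(\nu)$,
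$$P_0(a,b)=\tfrac hn\,\pi_1(a)\pi_1(b)+\big(1-\tfrac hn\big)\pi_\theta(a)\pi_\theta(b),$$
$$P_1(a,b)-P_0(a,b)=\big(1-\tfrac hn\big)\pi_\theta(a)\pi_\theta(b)\,\psi_b .$$
Here $\psi_b=\frac12(f_b(\gamma)+f_b(-\gamma))-1$, with $f_b(z)=e^{-\theta z}(1+z)^b$. By Taylor's theorem, $|\psi_b|\le\frac{\gamma^2}2\max_{|z|\le1/2}|f_b''(z)|$. This is $O(\gamma^2\theta^{2-b})$ for $b\le1$, and $O(\gamma^22^b)$ for $b\ge2$.

Bound $P_0$ from below by its second component when $b\le1$, and by its first component when $b\ge2$. This gives
$$\chi^2(P_1\|P_0)\le\sum_{b\le1}\pi_\theta(b)\psi_b^2+\frac{e^2n}h\sum_{a\ge0,\,b\ge2}\frac{\theta^{2a+2b}\,\psi_b^2}{a!\,b!}=O\Big(\gamma^4\theta^3+\frac{\gamma^4\theta^4n}h\Big).$$
The second term dominates, because $h\le m=\theta n$. The Kullback–Leibler divergence between the two laws of $(X,Y)$ is thus at most $n\chi^2(P_1\|P_0)=O(\varepsilon^4m^4/(n^2h))$. By Pinsker's inequality, it must be $\Omega(1)$. Hence
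$$\frac{\varepsilon^4m^4}{n^2}=\Omega\big(\min\{g+\alpha m,\ m\}\big).$$

If the minimum is $m$, then $m=\Omega(n^{2/3}/\varepsilon^{4/3})$. Otherwise, $m=\Omega(\sqrt n\,g^{1/4}/\varepsilon)$ and $m=\Omega(n^{2/3}\alpha^{1/3}/\varepsilon^{4/3})$. Since $d<5(g+1)$ and $s=\Omega(\mathsf{Id}(\varepsilon))$, both cases give $s=\Omega(\mathsf{Cl}(d))$. ∎
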